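\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\tO}{\widetilde O}
\newcommand{\cN}{\mathcal N}
\newcommand{\bP}{\mathbb P}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\nnz}{\operatorname{nnz}}

\title{Sub-Linear Methods for Matrix Games of Small Discrepancy\\
with Application to Sparse Linear Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The method of Grigoriadis and Khachiyan finds an $\eps$-equilibrium of an $m\times n$ matrix game after reading about $\eps^{-2}$ rows and columns, whereas accelerated methods read the whole matrix. This paper shows that, for every matrix, $\eps^{-2}$ can be replaced by the least $k$ such that any $k$ columns have discrepancy at most $\eps k$. A single algorithm, which is told nothing about the structure of the matrix, reads $\tO(k)$ rows and columns and runs in time $\tO((m+n)k+k^{3/2}\eps^{-2})$. One has $k=\tO(1/\eps)$ for all stochastic matrices and bounded kernel matrices, and $k=\tO(\sqrt d/\eps)$ for matrices with $d$-sparse columns and arbitrary rows. A lower bound shows that the numbers of rows, columns and entries read are optimal up to logarithms. For sparse matrices of bounded degeneracy, which may have many dense rows and columns, the running time becomes $\tO(m+n+\eps^{-O(1)})$.
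\end{abstract}

\section{Introduction}

We study the matrix game
\begin{equation}\label{eq:game}
\min_{x\in\Delta^n}\max_{y\in\Delta^m} y^\top Ax,\qquad A\in[-1,1]^{m\times n},
\end{equation}
where $\Delta^n$ is the unit simplex and $A$ may be too large to read. The goal is a pair $(x,y)$ with
\[
\gap(x,y)=\max_i\,(Ax)_i-\min_j\,(A^\top y)_j\le\eps .
\]
Solving linear equations over the simplex in the $\ell_\infty$ norm is a special case, and the PageRank equation $P^\top x=x$ is a familiar example. We call a row or a column of $A$ a \emph{line}, and write $N=m+n$ for the number of lines.

Grigoriadis and Khachiyan~\cite{GK} discovered that $\tO(\eps^{-2})$ randomly and adaptively chosen lines suffice, which gives the sub-linear time $\tO(N/\eps^2)$. Their method was later placed in the framework of stochastic mirror descent~\cite{NJLS} and carried to other geometries~\cite{CHW}. Anikin, Gasnikov, Gornov, Kamzolov, Maximov and Nesterov~\cite{source} implemented it for PageRank in time $\tO(N+d/\eps^2)$ when every line has at most $d$ non-zeros, and showed how to accommodate a few dense lines. They asked for a better dependence on the accuracy and on the maximal degree. Both matter in their experiments, where $\eps=10^{-4}$ and one web graph has at most $250$ non-zeros in a column but $84\,209$ in a row.

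Faster rates are available if the matrix can be read in full. Mirror Prox~\cite{Nem} needs $\tO(1/\eps)$ matrix-vector products, variance reduction lowers their cost~\cite{CJST19,CJST20}, and $\tO(\eps^{-2/3})$ products are now known to suffice~\cite{KOS}. When the exact equilibria have small support, they can be found with few queries~\cite{MBJR}, but neither sparsity nor stochasticity of $A$ implies that assumption.

The quantity $\eps^{-2}$ has a simple origin: it is the size of a random sample that imitates a mixed strategy~\cite{Alt,LY}. Discrepancy theory shows that a carefully chosen sample can be much smaller~\cite{MWW}. Let $\bar A$ be $A$ with a row of ones appended, let $\bar A_J$ consist of its columns in $J$, and put
\begin{equation}\label{eq:disc}
D_A(k)=\max_{|J|\le k}\ \min_{\chi\in\{\pm1\}^J}\|\bar A_J\chi\|_\infty,
\qquad
k_A(\eps)=\min\{k\ge1:\ D_A(k)\le\eps k\}.
\end{equation}
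Every game has an $\eps$-equilibrium in which $x$ has $\tO(k_A(\eps))$ non-zeros, and
\[
1/\eps\le k_A(\eps)=O(\eps^{-2}\log N).
\]
The classical construction of such an equilibrium starts from a dense solution and thins it out, so it does not reduce the number of lines that must be read. We show that the same saving can be made in the search itself.

\subsection{Contribution}

Write $k=k_A(\eps)$. We prove the following.
\begin{enumerate}
\item The random admission algorithm \texttt{RA} solves every game~\eqref{eq:game} after reading $\tO(k)$ lines (Theorems~\ref{thm:lines} and~\ref{thm:disc}). It does not know $k$ and never computes a coloring. For stochastic and kernel matrices of any density, this is $\tO(1/\eps)$ lines in place of $\tO(1/\eps^2)$.
\item It can be implemented in time $\tO(Nk+k^{3/2}/\eps^2)$ (Theorem~\ref{thm:time}). For $N\ge\sqrt k/\eps^2$, this is nearly the time needed just to read $k$ lines of length $N$.
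\item Up to logarithms, $k$ lines and $Nk$ entries are necessary in the worst case, throughout the range $1/\eps\le k\le1/\eps^2$ (Theorem~\ref{thm:lower}). In particular, the number of lines needed for large games with $d$-sparse columns is $\widetilde\Theta(\sqrt d/\eps)$ when $C\log N\le d\le\eps^{-2}$.
\item If $A$ is a $d$-degenerate sparse matrix plus a matrix of constant rank, with $d$ constant, the time drops to $\tO(N+\eps^{-\max\{d+1,3\}})$, whatever the maximal degree (Theorem~\ref{thm:sparse}).
\end{enumerate}
To our knowledge, no bound below $\min\{N,\eps^{-2}\}$ on the number of lines was known for games on any of the four classes listed in the middle of Table~\ref{tab:main}.

\begin{table}[ht]\centering\small
\begin{tabular}{|l|l|c|l|}
\hline
\textbf{Method}&\textbf{Assumption on $A$}&\textbf{Lines read}&\textbf{Time}\\\hline
\cite{GK}&none&$\eps^{-2}$&$N\eps^{-2}$\\
\cite{source}&PageRank, all lines $d$-sparse&$\eps^{-2}$&$N+d\eps^{-2}$\\
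\cite{Nem}&none&all&$\nnz/\eps$\\
\cite{CJST19}&none&all&$\nnz+\sqrt{N\nnz}/\eps$\\
\cite{CJST20}&all lines of $\ell_2$ norm $\le R$&all&$\nnz+R\sqrt{\nnz}/\eps$\\\hline
\texttt{RA}&none&$k=k_A(\eps)$&\\
&\quad stochastic&$k=1/\eps$&\\
&\quad bounded kernel&$k=1/\eps$&$Nk+k^{3/2}\eps^{-2}$\\
&\quad $d$-sparse columns&$k=\sqrt d/\eps$&\\
&\quad VC dimension $\nu$&$k=\eps^{-2\nu/(\nu+1)}$&\\\hline
\texttt{RA}&$d$-degenerate, $d=O(1)$&$1/\eps$&$N+\eps^{-\max\{d+1,3\}}$\\\hline
\end{tabular}
\caption{Upper bounds for Problem~\eqref{eq:game}, with logarithmic factors omitted. Here $\nnz$ is the number of non-zeros of $A$.}
\label{tab:main}
\end{table}

\subsection{Paper structure and notation}

Section~\ref{sec:ra} introduces the algorithm and bounds the number of lines it reads by an integral of logarithms of covering numbers. Section~\ref{sec:disc} bounds this integral by the discrepancy and gives examples. Section~\ref{sec:time} shows how to run the algorithm with sparse updates, and treats sparse matrices with dense lines. Section~\ref{sec:lower} contains the lower bounds. Two proofs are deferred to the appendix.

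Throughout, $0<\eps,\delta\le1/2$, and $\tO$ hides powers of $\log(N/(\eps\delta))$. We write $z_+=\max\{z,0\}$, and $\one$ is a vector of ones. An arithmetic operation or a query to an entry of $A$ takes unit time.

\section{Restricted games with random admission}\label{sec:ra}

For $x\in\Delta^n$ and $y\in\Delta^m$ with $v=y^\top Ax$, define the \emph{regret vector} $r(x,y)\in[-2,2]^N$ by
\[
r_i=(Ax)_i-v\quad\text{for a row }i,\qquad r_j=v-(A^\top y)_j\quad\text{for a column }j .
\]
The algorithm keeps a growing set $Q$ of \emph{admitted} lines and reads no others. In each round it solves the \emph{restricted game}, formed by the rows and columns in $Q$, to gap $\eta$. The resulting pair satisfies $r_\ell\le\eta$ for all $\ell\in Q$. Since the pair is supported on $Q$, its whole regret vector is determined by the lines already read.

A line outside $Q$ accumulates its regret. Each time the total passes a new threshold, the line is \emph{promoted}: it gets another chance of admission, twice as large as its previous one. To allow a fast implementation, the total $u^t$ may be replaced by any estimate $\tilde u^t$, computed from the past, such that
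\begin{equation}\label{eq:estimate}
\bigl|(\tilde u^t_\ell)_+-(u^t_\ell)_+\bigr|\le1\qquad\text{for all lines }\ell .
\end{equation}
In this section the reader may take $\tilde u^t=u^t$ and $K=1$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{access to $A$, accuracy $\eps$, and a parameter $K\ge1$}
\KwOut{a pair with gap at most $\eps$}
$\eta=\eps/8$,\quad $\kappa=\lceil\log_2N\rceil$,\quad $T=\lceil(32\kappa+16)/\eps\rceil$,\quad $u^0=0$\;
Give each line a counter $c_\ell=0$; at all times, $p_\ell$ denotes $\min\{1,2^{c_\ell}K/N\}$\;
Admit one row and one column, and admit each other line $\ell$ with probability $p_\ell$\;
\For{$t=1,\dots,T$}{
Find $(x_t,y_t)$ supported on $Q$ with $r_\ell(x_t,y_t)\le\eta$ for all $\ell\in Q$\;
Let $g^t=\frac12r(x_t,y_t)-\eta\one$ and $u^t=u^{t-1}+g^t$; obtain $\tilde u^t$ satisfying~\eqref{eq:estimate}\;
\ForEach{$\ell\notin Q$ with $\tilde u^t_\ell\ge4(c_\ell+1)$}{
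Increase $c_\ell$ by one, then admit $\ell$ with probability $p_\ell$, using a fresh coin\;}
}
\Return{$\bar x=\frac1T\sum_tx_t$ and $\bar y=\frac1T\sum_ty_t$}
\caption{\texttt{RA}: random admission}\label{alg:ra}
\end{algorithm}

Note that $-2\le g^t_\ell\le1$, and that $g^t_\ell<0$ if $\ell$ was admitted before round $t$. The cost of round $t$ will be measured by
\[
S_t=\sum_{\ell\notin Q}p_\ell\,(g^t_\ell)_+ ,
\]
where $Q$ and $p$ are taken at the beginning of the round.

\begin{lemma}\label{lem:det}
In every run of Algorithm~\ref{alg:ra}, $\gap(\bar x,\bar y)\le\eps$. Moreover, the sum $\Pi$ of the success probabilities of all coins tossed is at most $K+2\sum_tS_t$.
\end{lemma}

\begin{proof}
We claim that $u_\ell<4c_\ell+5$ at the beginning of each round, for all $\ell\notin Q$. This is true initially. If $\ell$ is not promoted in round $t$, then $\tilde u^t_\ell<4c_\ell+4$, and~\eqref{eq:estimate} preserves the claim. If its counter is raised to $c$ in round $t$, then
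\begin{equation}\label{eq:window}
4c-1\le u^t_\ell<4c+2 .
\end{equation}
The left inequality follows from~\eqref{eq:estimate}, and the right one from the claim and $g^t_\ell\le1$. So the claim is preserved in this case too.

A line is admitted at the latest when its counter reaches $\kappa$, and afterwards $u_\ell$ decreases. Hence $u^T_\ell<4\kappa+2$ for all lines, and
\[
\frac1T\sum_tr_\ell(x_t,y_t)=2\eta+\frac{2u^T_\ell}T\le\frac\eps2 .
\]
Adding these inequalities for a row $i$ and a column $j$ gives $(A\bar x)_i-(A^\top\bar y)_j\le\eps$.

The initial coins contribute at most $K$ to $\Pi$. Consider a promotion of $\ell$ from $c$ to $c+1$. By~\eqref{eq:window}, or by $u^0=0$ if $c=0$, the value $u_\ell$ rose from below $4c+2$ to at least $4c+3$ during the rounds that began with $c_\ell=c$. In these rounds $\ell\notin Q$ and $p_\ell=2^cK/N$, so they contribute at least $2^cK/N$ to $\sum_tS_t$ through the line $\ell$. The new coin has success probability at most twice this amount.
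\end{proof}

Let $\cN_A(\alpha)$ be the least number of $\ell_\infty$ balls of radius $\alpha$, with arbitrary centers, that cover $\{Ax:x\in\Delta^n\}$. This is the cover number studied by Alon, Lee and Shraibman~\cite{ALS}. Put
\[
h(\alpha)=\ln\cN_A(\alpha)+\ln\cN_{A^\top}(\alpha),\qquad H_A(\eps)=\int_{\eps/64}^1h(\alpha)\,d\alpha .
\]
The next lemma says that a pair which is good against the admitted lines is good against almost all lines, as weighted by $p$.

\begin{lemma}\label{lem:key}
With probability at least $1-\delta/2$, we have $S_t\le8H_A(\eps)+O(\ln(1/\delta))$ for all $t$.
\end{lemma}

\begin{proof}
Fix a set $E$ of lines, and reveal the coins one at a time. Let $\Pi_E$ be the sum of the success probabilities of the coins tossed so far for lines in $E$. Consider the process that equals $\exp(\Pi_E)$ while all these coins have failed, and equals zero afterwards. It starts at $1$ and is a supermartingale, because $(1-p)e^p\le1$. If $E\cap Q=\emptyset$, then all these coins have failed and $\Pi_E\ge\sum_{\ell\in E}p_\ell$. By the maximal inequality for non-negative supermartingales,
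\begin{equation}\label{eq:miss}
\bP\Bigl[\text{at the beginning of some round, }E\cap Q=\emptyset\text{ and }\sum_{\ell\in E}p_\ell>\lambda\Bigr]\le e^{-\lambda}.
\end{equation}

Let $\alpha$ range over the scales $\eta,2\eta,4\eta,\dots$ below $1$. Their sum is less than $2$. Approximate each of $Ax$, $A^\top y$ and $v$ within $\alpha/4$. This gives a fixed family of at most $5e^{h(\alpha/4)}/\alpha$ vectors $\hat r$ such that every regret vector is within $\alpha/2$ of one of them in $\ell_\infty$. Apply~\eqref{eq:miss}, for all $\alpha$ and $\hat r$, to
\[
E=\{\ell:\hat r_\ell>3\alpha/2\},\qquad \lambda_\alpha=h(\alpha/4)+\ln\frac{20}{\alpha^2\delta}.
\]
The total probability of these events is at most $\sum_\alpha\alpha\delta/4\le\delta/2$. Assume that none occurs.

Let $r=r(x_t,y_t)$, and let $\hat r$ approximate it at scale $\alpha$. Then
\[
\{\ell:r_\ell>2\alpha\}\subseteq E\subseteq\{\ell:r_\ell>\alpha\}.
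\]
The last set is disjoint from $Q$, since $r_\ell\le\eta\le\alpha$ on $Q$. Thus the lines with $r_\ell>2\alpha$ have total weight $p$ at most $\lambda_\alpha$. Summing a geometric series shows that $(r_\ell/2-\eta)_+\le\sum_{\alpha:\,2\alpha<r_\ell}\alpha$. Therefore
\[
S_t\le\sum_\alpha\alpha\lambda_\alpha\le\sum_\alpha8\int_{\alpha/8}^{\alpha/4}h+O(\ln(1/\delta))\le8H_A(\eps)+O(\ln(1/\delta)),
\]
where we used that $h$ is non-increasing.
\end{proof}

\begin{theorem}\label{thm:lines}
Algorithm~\ref{alg:ra} always returns a pair with gap at most $\eps$. With probability at least $1-\delta$, the conclusion of Lemma~\ref{lem:key} holds and the number of lines read is
\[
O\Bigl(K+\frac{\log N}\eps\bigl(H_A(\eps)+\log(1/\delta)\bigr)\Bigr).
\]
\end{theorem}

\begin{proof}
Let $Z$ count the successful coins. Since $(1+(e-1)p)e^{-2p}\le1$, the running value of $\exp(Z-2\Pi)$ is a supermartingale. So $Z\le2\Pi+\ln(2/\delta)$ at the end of the run with probability at least $1-\delta/2$. Now use $|Q|=Z+2$ and Lemmas~\ref{lem:det} and~\ref{lem:key}.
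\end{proof}

\textit{Discussion.} The method of~\cite{GK} gives its samples equal weights, so its error decays like the inverse square root of their number. Solving the restricted game removes this noise on $Q$. What remains is the chance that a random sample misses a set entirely, and the weight of such a set decays like the inverse of the sample size.

Several ingredients are borrowed. Growing a restricted game is the double oracle method~\cite{MGB}. Sampling constraints, solving the sample and doubling the weights of the violators is due to Clarkson~\cite{Cla}. Assadi~\cite{Ass} showed, for matchings, that $O(\eps^{-1}\log N)$ such rounds give an approximate solution. Those two methods draw a new sample in every round, which here would cost a further factor $1/\eps$. We instead keep one sample and extend it as the weights grow, as is done in online set cover~\cite{AAABN}. Lemma~\ref{lem:det} charges these extensions to the sizes of the violations, and Lemma~\ref{lem:key} controls all sizes at once.

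\section{From discrepancy to covering numbers}\label{sec:disc}

Definition~\eqref{eq:disc} involves only the columns, but it controls the covering numbers of both players.

\begin{theorem}\label{thm:disc}
Let $k=k_A(\eps)$ and $L=\ln(2N/\eps)$. Then $h(\alpha)=O(L^3\eps k/\alpha)$ for $\eps/64\le\alpha\le1$, and so $H_A(\eps)=O(L^4\eps k)$. Consequently, Algorithm~\ref{alg:ra} with $K=1$ reads $\tO(k)$ lines with probability at least $1-\delta$.
\end{theorem}

The proof, in Appendix~\ref{app:disc}, combines the classical halving argument~\cite{LSV,MWW} with a link between discrepancy and shattering that has also been used in boosting~\cite{AGHM}.

\textit{Examples.} Let $\gamma_2(A)$ be the least value of $\max_i\|a_i\|_2\cdot\max_j\|b_j\|_2$ over all representations $A_{ij}=\langle a_i,b_j\rangle$. This is a norm. For a matrix $M$ with $m$ rows, every set of columns has a signing $\chi$ with $\|M_J\chi\|_\infty=O(\gamma_2(M)\sqrt{\log 2m})$; see~\cite{MNT}, where this is derived from Banaszczyk's theorem. Since $\gamma_2(\bar A)\le\gamma_2(A)+1$, we get
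\begin{equation}\label{eq:gamma}
k_A(\eps)=\tO\bigl((1+\gamma_2(A))/\eps\bigr).
\end{equation}
The entries of Table~\ref{tab:main} are obtained as follows.
\begin{enumerate}
\item If all columns, or all rows, have $\ell_2$ norm at most $R$, then $\gamma_2(A)\le R$: take coordinate vectors on the other side. Stochastic matrices have $R\le1$, and $d$-sparse columns give $R\le\sqrt d$.
\item If $A_{ij}=\mathcal K(s_i,s'_j)$ for a positive semidefinite kernel with $\mathcal K(s,s)\le1$, then the feature map gives $\gamma_2(A)\le1$. This includes the Gaussian kernel in any dimension.
\item Let $A$ be a $0/1$ matrix whose rows, viewed as sets of columns, have VC dimension at most a fixed $\nu\ge2$. Then $D_A(k)=O(k^{1/2-1/(2\nu)})$ by~\cite{Mat}, so $k_A(\eps)=O(\eps^{-2\nu/(\nu+1)})$.
\end{enumerate}

\textit{Linear equations.} Let $B$ and $b$ have entries in $[-1,1]$. Minimizing $\|Bx-b\|_\infty$ over $\Delta^n$ to accuracy $2\eps$ reduces to the game with
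\[
A=\frac12\begin{pmatrix}B-b\one^\top\\ b\one^\top-B\end{pmatrix}.
\]
Because of the row of ones in~\eqref{eq:disc}, $D_A\le D_B$. Thus $\tO(k_B(\eps))$ lines of $B$ suffice for every right-hand side. For $B=P^\top-I$ with $P$ row-stochastic, the columns have norm at most $\sqrt2$, and the bound is $\tO(1/\eps)$ with no assumption on degrees or on the spectral gap.

\section{Random admission with sparse updates}\label{sec:time}

Let $q$ be the final size of $Q$. Computing $u^t$ in full takes time $O(Nq)$ in each of the $T$ rounds. We show that all rounds together can be done at nearly the price of one.

\begin{theorem}\label{thm:time}
There is an algorithm that, given $\eps$, $\delta$ and access to the entries of $A$, returns a pair with gap at most $\eps$. With probability at least $1-\delta$, it reads $\tO(k)$ lines and runs in time $\tO(Nk+k^{3/2}/\eps^2)$, where $k=k_A(\eps)$.
\end{theorem}

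The reason is that the coordinates of $u$ seldom move up, by Lemma~\ref{lem:key}. They may move far down, but a very negative coordinate needs only a rough estimate. Accordingly, put
\[
\sigma(u)=4+(-u)_+,\qquad \Lambda=\lfloor\log_2T\rfloor+1,\qquad\theta=\frac1{8\Lambda},\qquad V=\sum_{t,\ell}(g^t_\ell)_+ .
\]
Algorithm~\ref{alg:refresh} specifies the estimates, starting from $\tilde u^0=0$. Refreshing over dyadic intervals, and locating large changes with a tree of sketches, are techniques from robust interior point methods~\cite{BLSS,DLY}.

\begin{algorithm}[ht]
\DontPrintSemicolon
Let $\tilde u^t=\tilde u^{t-1}$ by default\;
\ForEach{$j\ge0$ such that $2^j$ divides $t$}{
Define $f^{t,j}_\ell=(u^t_\ell-u^{t-2^j}_\ell)/\sigma(\tilde u^{t-1}_\ell)$\;
Find all $\ell$ with $|f^{t,j}_\ell|\ge\theta$, and refresh them: $\tilde u^t_\ell=u^t_\ell$\;}
\caption{Update of the estimates in round $t$}\label{alg:refresh}
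\end{algorithm}

\begin{lemma}\label{lem:move}
The estimates of Algorithm~\ref{alg:refresh} satisfy~\eqref{eq:estimate}, and
\[
\sum_{t,j}\|f^{t,j}\|_1\le\Lambda\bigl(V+2N\ln(1+T)\bigr).
\]
\end{lemma}

\begin{proof}
Fix a line and drop its index. Let $a\le t$ be the time of its last refresh, or $0$ if there was none. The interval $[a,t]$ splits into at most $2\Lambda$ dyadic intervals. None of them triggered a refresh, so
\begin{equation}\label{eq:rel}
|u^t-\tilde u^t|\le2\Lambda\theta\,\sigma(\tilde u^t)=\sigma(\tilde u^t)/4 .
\end{equation}
If $\tilde u^t\ge0$, the right side is $1$. If $\tilde u^t<0$, then $u^t\le1+3\tilde u^t/4<1$. Both cases give~\eqref{eq:estimate}.

Now fix $j$, and let $V'=\sum_t(g^t)_+$ for this line. The intervals $[t-2^j,t]$ do not overlap. Those on which $u$ increases contribute at most $V'/4$ to $\sum_t|f^{t,j}|$.

For the others, note that $\sigma$ is $1$-Lipschitz and at least $4$. So~\eqref{eq:rel} and $|g^t|\le2$ give $\sigma(u^t)\le2\sigma(\tilde u^{t-1})$. Put $\psi(u)=\int_0^udw/\sigma(w)$. Since $\sigma$ is non-increasing, an interval on which $u$ decreases satisfies
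\[
|f^{t,j}|\le\frac{2(u^{t-2^j}-u^t)}{\sigma(u^t)}\le2\bigl(\psi(u^{t-2^j})-\psi(u^t)\bigr).
\]
The sequence $\psi(u^t)$ starts at $0$, ends at no less than $\psi(-2T)\ge-\ln(1+T)$, and has total increase at most $V'/4$. Its total decrease is therefore at most $V'/4+\ln(1+T)$. Hence $\sum_t|f^{t,j}|\le V'+2\ln(1+T)$. Sum over the lines and the $\Lambda$ values of $j$.
\end{proof}

\begin{lemma}\label{lem:tree}
With probability at least $1-\delta$, the estimates and promotions in all rounds can be computed correctly in total time $\tO(q(N+T+V))$.
\end{lemma}

\begin{proof}
We have $u^t=Mz^t$ for a fixed matrix $M$ with $N$ rows, where
\[
z^t=\sum_{\tau\le t}\bigl(x_\tau,\ y_\tau,\ y_\tau^\top Ax_\tau,\ 1\bigr).
\]
At most $q+2$ coordinates of $z^t$ are non-zero, and the corresponding columns of $M$ are known from the admitted lines. We keep only these columns and store all $z^t$. A single value $u^t_\ell$ then costs $O(q)$.

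Draw an $s\times N$ matrix $\Phi$ with independent uniform entries $\pm1/\sqrt s$, where $s=O(\log(NT/\delta))$. For a fixed vector $f$, the norm $\|\Phi f\|_2$ is within a factor $2$ of $\|f\|_2$ except with probability $2e^{-\Omega(s)}$~\cite{Ach}. Arrange the lines as the leaves of a balanced binary tree. A node with leaf set $E$ stores the matrix
\[
\sum_{\ell\in E}\Phi_{:,\ell}\,M_{\ell,:}\,/\,\sigma(\tilde u_\ell).
\]
Admitting a line adds one column to each stored matrix, at total cost $\tO(N)$. Refreshing a line changes one root-to-leaf path, at cost $\tO(q)$. These changes are made after all searches of the round.

To search $f=f^{t,j}$, multiply the matrix at a node by $z^t-z^{t-2^j}$. In time $\tO(q)$ this gives $\Phi f_E$, where $f_E$ is $f$ with the coordinates outside $E$ set to zero. Start at the root, visit the children of a node only if $\|\Phi f_E\|_2\ge\theta/2$, and test each visited leaf exactly.

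If all these norm estimates are within a factor $2$, every $\ell$ with $|f_\ell|\ge\theta$ is found. Also, every expanded node has $\|f_E\|_1\ge\|f_E\|_2\ge\theta/4$, so at most $4\|f\|_1/\theta$ nodes are expanded at each depth. The search and the resulting refreshes thus cost $\tO(q(1+\|f\|_1))$. There are at most $2T$ searches, and Lemma~\ref{lem:move} gives the stated total.

Only refreshed lines need the promotion test. Indeed, by~\eqref{eq:estimate} and~\eqref{eq:window}, every $\ell\notin Q$ has $\tilde u_\ell<4(c_\ell+1)$ at the end of each round.

It remains to justify the norm estimates. Consider the ideal run, in which all tests of Algorithm~\ref{alg:refresh} are made exactly. It is independent of $\Phi$ and defines $O(NT)$ vectors $f_E$. With probability at least $1-\delta$, all their norms are estimated within a factor $2$. On this event the actual run coincides with the ideal one, by induction on $t$.
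\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Let $K^*$ be $T$ times the bound of Lemma~\ref{lem:key}. By Theorem~\ref{thm:disc} and $k\ge1/\eps$, we have $K^*=\tO(k)$.

Suppose first that $K\ge K^*$. On the event of Theorem~\ref{thm:lines}, $q=O(K)$. Lines outside $Q$ have $p_\ell\ge K/N$, and lines in $Q$ have $g^t_\ell<0$. Hence
\[
V\le\frac NK\sum_tS_t\le N,
\]
and the cost in Lemma~\ref{lem:tree} is $\tO(K(N+T))$.

For the restricted games we use~\cite{CJST19}: a game with at most $q$ lines and entries in $[-1,1]$ can be solved to expected gap $\eta/2$ in time $\tO(q^2+q^{3/2}/\eta)$. We check the gap in time $O(q^2)$ and repeat if it exceeds $\eta$. With probability at least $1-\delta$, no round needs more than $O(\log(T/\delta))$ attempts. So with probability at least $1-3\delta$, the run is correct, reads $O(K)$ lines and takes time
\begin{equation}\label{eq:budget}
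\tO\bigl(NK+K^2/\eps+K^{3/2}/\eps^2\bigr).
\end{equation}

As $K^*$ is unknown, try $K=1,2,4,\dots$, aborting a run when it exceeds these bounds on lines or time. After a completed run, compute $\gap(\bar x,\bar y)$ exactly from the admitted lines in time $O(NK)$, and stop if it is at most $\eps$. With probability at least $1-3\delta$, we stop with $K\le2K^*$. Finally, $k=\tO(\eps^{-2})$ makes the middle term of~\eqref{eq:budget} redundant. Replace $\delta$ by $\delta/3$.
\end{proof}

\textit{Dense rows and columns.} View a sparse matrix as a bipartite graph on its lines, with an edge for each non-zero. It is \emph{$d$-degenerate} if the lines can be ordered so that each has at most $d$ later neighbors. Any $w$ lines then span at most $dw$ edges. This allows $d$-sparse columns with arbitrary rows, the reverse, and mixtures of the two. A low-rank term allows a dense right-hand side, or the teleportation term of PageRank.

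\begin{theorem}\label{thm:sparse}
Fix integers $d\ge1$ and $\rho\ge0$. Let $A=B+FG^\top$, where $B$ is $d$-degenerate and is given by lists of its non-zeros, $F$ and $G$ are given and have $\rho$ columns, and all four matrices have entries in $[-1,1]$. A pair with gap at most $\eps$ can be found, with probability at least $1-\delta$, in time
\[
\tO\bigl(N+\eps^{-d-1}+\eps^{-3}\bigr).
\]
The hidden factors depend on $d$ and $\rho$, but not on the maximal degree.
\end{theorem}

\begin{proof}
Assign each edge to its earlier endpoint. This writes $B$ as a matrix with $d$-sparse rows plus a matrix with $d$-sparse columns. So $\gamma_2(A)\le2\sqrt d+\rho$. By~\eqref{eq:gamma} we can choose $K=\tO(1/\eps)$ with $K\ge K^*$. As before, $q=O(K)$ and $V\le N$.

Append the $2\rho$ coordinates $\sum_{\tau\le t}(G^\top x_\tau,F^\top y_\tau)$ to $z^t$. Then $u^t_\ell$ is a linear function of the coordinates of $z^t$ indexed by the neighbors of $\ell$ in $Q$, and of $2\rho+2$ common coordinates. We maintain these neighbor lists by scanning each line once, when it is admitted. This takes $O(dN)$ time in all.

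Let $X$ be the set of lines outside $Q$ with more than $d$ neighbors in $Q$. Counting edges gives $(d+1)|X|\le d(|X|+q)$, so $|X|\le dq$. The set $Q\cup X$ spans $O(q)$ edges, so all its lines can be tested directly in time $O(q)$ per search.

Group the remaining lines by their set of neighbors in $Q$. There are at most $(q+1)^d$ groups. Give each group its own copy of the tree of Lemma~\ref{lem:tree}, keeping only the nodes that contain a member of the group. A stored matrix now has at most $d+2\rho+2$ columns. Visiting a node, refreshing a line and moving a line between groups therefore each cost $\tO(1)$, and a line moves at most $d+1$ times. A search starts at the root of every non-empty group and costs $\tO(q^d+\|f\|_1)$. The union bound for the norm estimates is now over $O(NT\log N)$ vectors. By Lemma~\ref{lem:move}, the total cost is $\tO(N+Tq^d)$.

A product with the matrix of a restricted game, or with its transpose, takes time $O(q)$. Mirror Prox~\cite{Nem} reaches gap $\eta$ after $O(\eta^{-1}\log q)$ such products. All restricted games thus cost $\tO(Tq/\eps)$. Since $T$ and $q$ are $\tO(1/\eps)$, the theorem follows.
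\end{proof}

\section{Lower bounds}\label{sec:lower}

The first bound holds for all randomized algorithms, with no limit on their computation.

\begin{theorem}\label{thm:lower}
There are absolute constants $C,c>0$ with the following property. Let $n\ge2$ and $d$ be integers with $C\ln n\le d\le\eps^{-2}$. Put $m=\lceil5\sqrt{d\ln n}/\eps\rceil$, and assume that $n\ge Cm\ln m$. Suppose that an algorithm finds a pair with gap at most $\eps$, with probability at least $2/3$, for every $A\in\{0,\pm1\}^{m\times2n}$ with at most $d$ non-zeros per column. Then in the worst case it queries at least $nq$ entries, where
\[
q=\frac c\eps\sqrt{\frac d{\ln n}} .
\]
If it reads whole lines, it reads at least $q$ of them.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. These matrices have $k_A(\eps)=\tO(\sqrt d/\eps)$ by~\eqref{eq:gamma}. As $d$ varies, this covers the whole range from $1/\eps$ to $1/\eps^2$ up to logarithms. So neither the number of lines in Theorem~\ref{thm:disc} nor the term $Nk$ in Theorem~\ref{thm:time} can be improved by more than logarithmic factors. The bound concerns access to entries or lines, and does not apply to the lists of non-zeros used in Theorem~\ref{thm:sparse}.

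For methods that return a mixture of columns they have read, covering numbers give a lower bound on every individual matrix.

\begin{prop}\label{prop:every}
For every $B\in[-1,1]^{m\times n}$ there is $b\in B\Delta^n$ such that each $x\in\Delta^n$ with $\|Bx-b\|_\infty\le\eps$ has at least $\ln\cN_B(2\eps)/\ln(2n^2/\eps)$ non-zeros.
\end{prop}

\begin{proof}
Let $w$ be the least integer such that every $b\in B\Delta^n$ has an $\eps$-solution with at most $w$ non-zeros. Round its coordinates down to multiples of $\eps/n$. This changes $Bx$ by at most $\eps$, and leaves at most $(n(1+n/\eps))^w$ possible vectors. Hence $\cN_B(2\eps)\le(2n^2/\eps)^w$.
\end{proof}

\section{Conclusion}

The discrepancy bound on the support of an approximate equilibrium also bounds, up to logarithms, the number of rows and columns needed to find one. For large matrices, the computation costs little more than reading those lines. Sparsity on one side, stochasticity and kernel structure all give an improvement through this one parameter.

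Three questions remain. The additive term $k^{3/2}/\eps^2$ comes from solving each restricted game from scratch, and we do not know whether it can be removed. The exponent of $1/\eps$ in Theorem~\ref{thm:sparse} grows with $d$. Finally, when $h(\alpha)$ grows more slowly than $1/\alpha$, as it does for matrices of very low rank, a gap remains between Theorem~\ref{thm:lines} and Proposition~\ref{prop:every}. Our results are theoretical, and we have not tested the method numerically.

\appendix

\section{Missing proofs in Section~\ref{sec:disc}}\label{app:disc}

A set $J\subseteq\{1,\dots,n\}$ is \emph{$\beta$-shattered} by $\mathcal F\subseteq[-1,1]^n$ if there is $b\in\mathbb R^J$ with the following property: for each $\chi\in\{\pm1\}^J$, some $w\in\mathcal F$ has $\chi_j(w_j-b_j)\ge\beta$ for all $j\in J$. We use the following result of Alon, Ben-David, Cesa-Bianchi and Haussler.

\begin{prop}[\cite{ABCH}]\label{prop:abch}
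Let $0<\alpha\le1$ and $s\ge1$. If no set of more than $s$ coordinates is $(\alpha/4)$-shattered by $\mathcal F\subseteq[-1,1]^n$, then $\mathcal F$ can be covered by $\exp(O(s\ln^2(2n/\alpha)))$ balls of radius $\alpha$ in $\ell_\infty$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
We first bound $D_A(j)$ for all $j$. Split any set of at most $j$ columns into at most $\lceil j/k\rceil$ groups of size at most $k$. Color each group with discrepancy at most $\eps k$, and multiply these colorings by independent random signs. The standard bound on the expected maximum of $2(m+1)$ subgaussian variables gives
\[
D_A(j)\le\eps k\sqrt{2\lceil j/k\rceil\ln(2m+2)} .
\]
Hence
\[
\frac{D_A(j)}j\le\phi(j):=\sqrt{2L}\,\eps k\Bigl(\frac1j+\frac1{\sqrt{jk}}\Bigr).
\]
The function $\phi$ is decreasing, and $\phi(2j)\le\phi(j)/\sqrt2$. Let $j_\alpha$ be the least power of two that is at least $10^4L\eps k/\alpha$. Since $\eps k\ge D_A(k)\ge1$, we have $j_\alpha=O(L\eps k/\alpha)$. Using $L\ge1$ and $\eps\le64\alpha$,
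\begin{equation}\label{eq:phi}
\phi(j_\alpha)\le\frac{\sqrt2\,\alpha}{10^4}+\frac{\sqrt{2\alpha\eps}}{100}<\frac\alpha8 .
\end{equation}

\emph{The column player.} Let $x\in\Delta^n$. Take a power of two $j\ge\max\{j_\alpha,2n/\alpha\}$, and put $z=\lfloor jx\rfloor$. Then $z$ is a non-negative integer vector with $\|z\|_1\le j$, and $\|A(x-z/j)\|_\infty\le\alpha/2$.

While $j>j_\alpha$, repeat the following step. Let $J$ be the set of odd coordinates of $z$, so $|J|\le j$. Choose a coloring $\chi$ of $J$ with discrepancy at most $D_A(j)$, negated if necessary so that $\one^\top\chi\le0$, and extend it by zeros. Replace $(z,j)$ by $((z+\chi)/2,\,j/2)$.

The vector $z$ remains non-negative and integral, with $\|z\|_1\le j$. Each step changes $Az/j$ by at most $\phi(j)$ in $\ell_\infty$, where $j$ is the value before the step. The total change is at most $\phi(j_\alpha)\sum_{i\ge1}2^{-i/2}<\alpha/2$. There are at most $(n+1)^{j_\alpha}$ possible final vectors $z$, so
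\[
\ln\cN_A(\alpha)\le j_\alpha L .
\]

\emph{The row player.} Suppose that a non-empty set $J$ is $(\alpha/4)$-shattered by $\{A^\top y:y\in\Delta^m\}$, and let $y_\chi$ realize the sign pattern $\chi$. For every $\chi$,
\[
2\|A_J\chi\|_\infty\ge(y_\chi-y_{-\chi})^\top A_J\chi\ge\alpha|J|/2 .
\]
Thus $\phi(|J|)\ge D_A(|J|)/|J|\ge\alpha/4$, and~\eqref{eq:phi} forces $|J|<j_\alpha$. Proposition~\ref{prop:abch} gives $\ln\cN_{A^\top}(\alpha)=O(j_\alpha L^2)$.

Together these bounds give $h(\alpha)=O(L^3\eps k/\alpha)$. Integration gives the bound on $H_A(\eps)$. The last claim follows from Theorem~\ref{thm:lines} and $k\ge1/\eps$.
\end{proof}

\section{Missing proofs in Section~\ref{sec:lower}}\label{app:lower}

We plant one slightly biased column in a random matrix. A row player who knows this column can avoid it at no cost. A row player who has hardly looked at it cannot.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
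We take $C$ large and $c$ small. The assumptions give $4d\le m\le6\sqrt{d\ln n}/\eps$. Put
\[
p=\frac d{2m},\qquad\beta=\frac{130\eps}p\le1560\sqrt{\frac{\ln n}d}\le1,
\]
and note that $q\le12c\,p/\eps^2$.

We use games $A=(B,\,-B)$, where $B$ is an $m\times n$ matrix with independent entries. Under $\bP_0$, each entry equals $1$ and $-1$ with probability $p/2$ each, and is $0$ otherwise. The law $\bP_j$ is the same, except that the entries of column $j$ equal $\pm1$ with probabilities $p(1\pm\beta)/2$. An entry of $A$ reveals one entry of $B$, and a line of $A$ reveals at most $n$. So it suffices to rule out an algorithm that queries at most $nq$ entries of $B$. On inputs that are not $d$-sparse we stop it at this limit, and let it return some $y\in\Delta^m$.

\emph{Step 1: properties of a correct output.} Under each of these laws, the following two facts hold together with probability at least $0.99$.
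\begin{itemize}
\item[(i)] Every column has at most $d$ non-zeros.
\item[(ii)] Some $y^*\in\Delta^m$ has $\|B^\top y^*\|_\infty\le\eps$.
\end{itemize}
By Chernoff's bound, (i) fails with probability at most $ne^{-d/6}$. For (ii), condition on supports satisfying (i). Let $y^*$ be uniform on the zeros of column $j$, taking $j=1$ under $\bP_0$. Its entries are at most $2/m$. The signs in the other columns are unbiased, so by Hoeffding's inequality (ii) fails with probability at most $2n\exp(-\eps^2m^2/(8d))\le2n^{-17/8}$.

Under (ii) the value of the game is at least $-\eps$, so a correct output has $\|B^\top y\|_\infty\le2\eps$. Under each law, therefore,
\begin{equation}\label{eq:correct}
\bP\bigl[\|B^\top y\|_\infty\le2\eps\bigr]\ge0.99-1/3>0.65 .
\end{equation}

Under $\bP_0$ conditioned on (i), the columns are independent and have squared norm at most $d$. Their covariance is $p'I$ with $p'\ge p(1-e^{-d/6})\ge0.9p$. The matrix Chernoff inequality~\cite{Tro} states that
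\[
\bP\bigl[\lambda_{\min}(BB^\top)\le(1-\tau)np'\bigr]\le m\exp\bigl(-\tau^2np'/(2d)\bigr),\qquad 0\le\tau\le1 .
\]
With $\tau=0.4$ and $n\ge Cm\ln m$, we get $BB^\top\succeq(np/2)I$ except with probability $0.01$. Together with~\eqref{eq:correct}, this yields
\begin{equation}\label{eq:spread}
\bP_0\bigl[\|B^\top y\|_\infty\le2\eps\ \text{ and }\ p\|y\|_2^2\le8\eps^2\bigr]\ge0.64 .
\end{equation}

\emph{Step 2: a rarely inspected column.} Choose $j$ such that the set $I$ of queried positions in column $j$ has expected size at most $q$ under $\bP_0$. Write $(B^\top y)_j=R+Z$, where
\[
R=\sum_{i\in I}y_iB_{ij},\qquad Z=\sum_{i\notin I}y_iB_{ij}.
\]
The transcript, which includes the internal randomness of the algorithm, determines $y$, $I$ and $R$. Given the transcript, the unqueried entries are independent and have their original laws. Under $\bP_0$, the variable $Z$ thus has conditional mean $0$ and conditional variance at most $p\|y\|_2^2$. When the latter is at most $8\eps^2$, Chebyshev's inequality gives $|Z|\le30\eps$ with conditional probability at least $0.99$. By~\eqref{eq:spread} and Markov's inequality, the event
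\[
\mathcal E=\bigl\{|I|\le100q,\ \ p\|y\|_2^2\le8\eps^2,\ \ |R|\le32\eps\bigr\}
\]
has $\bP_0[\mathcal E]\ge0.62$.

\emph{Step 3: change of measure.} Generate the entries of column $j$ from an i.i.d.\ sequence, in the order in which they are first queried. The event $\mathcal E$ is determined by the first $\lfloor100q\rfloor$ terms, the other columns and the internal randomness. For one term, the Kullback--Leibler divergence of its law under $\bP_j$ from its law under $\bP_0$ is at most $p\beta^2=130^2\eps^2/p$. Since $q\le12cp/\eps^2$ and $c$ is small, Pinsker's inequality gives $\bP_j[\mathcal E]\ge0.61$.

On $\mathcal E$, again for small $c$,
\[
\sum_{i\in I}y_i\le\sqrt{|I|}\,\|y\|_2\le\sqrt{800q\eps^2/p}\le\frac12 .
\]
So under $\bP_j$, given any transcript in $\mathcal E$, the variable $Z$ has mean at least $p\beta/2=65\eps$ and variance at most $8\eps^2$. With conditional probability at least $0.99$ we have $Z\ge35\eps$, and then $R+Z\ge3\eps$. Hence
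\[
\bP_j\bigl[\|B^\top y\|_\infty\ge3\eps\bigr]\ge0.61\cdot0.99>0.6,
\]
which contradicts~\eqref{eq:correct}.
\end{proof}

\end{document}
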